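# Well-posedness and ill-posedness of orthogonal tensor product approximations in unitarily invariant norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Uschmajew proved that best approximations of low orthogonal rank exist in the canonical Hilbert norm, even in infinite dimension. We show how far this norm can be changed for tensors of order at least three over separable infinite-dimensional Hilbert spaces. Suppose that a unitarily invariant crossnorm, restricted to matrices, dominates no positive multiple of the Hilbert–Schmidt norm. Then for every $r\ge 80$ some tensor in the completion has no best approximation of orthogonal rank at most $r$, although the approximating set is closed. This applies to the spectral norm. In the nuclear norm, best approximations always exist. In the Schatten $p$-norm of a matricization, each of the orthogonal, strongly orthogonal and completely orthogonal problems is solvable for all targets and ranks if and only if $p\le 2$.

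**Mathematics Subject Classification** 15A69 · 41A65 · 46B28 · 47B10

## 1 Introduction

A tensor of order $N\ge3$ need not have a best approximation of given canonical rank [11]. A common remedy is to make the summands orthogonal, in one of the three senses discussed by Kolda [6]. In finite dimension, existence then follows from compactness, see e.g. [1,15]. Uschmajew [12] proved it for infinite-dimensional Hilbert spaces by turning the least squares problem into a convex maximization on Stiefel manifolds. He stresses that this step depends on the canonical Hilbert norm.

There are reasons to expect that only the proof depends on the norm. For matrices, the truncated singular value decomposition is optimal in every unitarily invariant norm, by Mirsky's theorem [8]. For Tucker and tree-based formats, existence has been extended to large classes of reflexive tensor Banach spaces by Falcó, Hackbusch and Nouy [4,5]. We are not aware of corresponding results for the orthogonal formats.

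Our main result is that such an extension is impossible for every norm that is too weak on matrices. Suppose that a unitarily invariant crossnorm does not dominate a positive multiple of the Hilbert–Schmidt norm on tensors of the form $A\otimes u_3\otimes\cdots\otimes u_N$. Then for each $r\ge80$ there is a target without a best approximation of orthogonal rank at most $r$ (Theorem 3.7). No smoothness or reflexivity is assumed. In contrast to [11], the approximating set is closed and the coefficients stay bounded.

We also show that the Hilbert structure itself is not needed. Existence holds whenever the norm satisfies one half of the Pythagorean identity in each direction, as the nuclear norm does (Theorem 2.5). For Schatten norms of a matricization we obtain the exact range $p\le2$ for all three kinds of orthogonality (Corollary 3.9). The theorem of [12] is thus the endpoint of this scale.

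Section 2 treats general unitarily invariant formats. Its main result is a necessary condition on best approximations of certain targets of infinite rank. In Section 3 we use a graph of girth eight to construct a tensor near which the orthogonal format violates this condition. As in [12], well-posedness means existence of a solution.

## 2 Best approximation in invariant norms

### 2.1 Invariant norms and formats

Throughout, $N\ge3$ and $\mathscr H_1,\dots,\mathscr H_N$ are separable infinite-dimensional Hilbert spaces over $\mathbb F=\mathbb R$ or $\mathbb C$. We write $|\cdot|$ for their norms and $\|\cdot\|_2$ for the canonical Hilbert (Hilbert–Schmidt) norm of a tensor or matrix. Inner products are linear in the first argument, and $ab^*$ is the operator $\xi\mapsto\langle\xi,b\rangle a$. An operator $B$ acting in direction $n$ is denoted by $B_{[n]}$. The contraction $x(u)$ with $u\in\mathscr H_1$ is defined by $(a\otimes M)(u)=\langle a,u\rangle M$.

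**Definition 2.1** A norm on the algebraic tensor product is *(unitarily) invariant* if
$$\|u_1\otimes\cdots\otimes u_N\|=|u_1|\cdots|u_N|,\qquad \|B_{[n]}x\|\le\|B\|\,\|x\|$$
for all $n$ and all bounded operators $B$ on $\mathscr H_n$. The completion is denoted by $X$.

These are the uniform crossnorms of Schatten [10]. Our examples are:

- the *spectral norm* $\sup|\langle x,T\rangle|$, taken over elementary unit tensors $T$;
- the *nuclear norm* $\inf\sum\|T_i\|_2$, taken over decompositions $x=\sum T_i$ into elementary tensors;
- the *Schatten norm* $\|x\|_{p,n}$, $1\le p\le\infty$, which is the $\ell^p$-norm of the singular values of the matricization separating direction $n$ from the others.

Isometries in any direction preserve an invariant norm, because their adjoints are contractive left inverses. An invariant norm lies between the $\ell^\infty$-norm and the $\ell^1$-norm of the coefficients in any orthonormal product basis. It is therefore uniformly equivalent to $\|\cdot\|_2$ on tensors of bounded Tucker rank.

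**Definition 2.2** A *format* is a set
$$\Sigma=\{(U^1\otimes\cdots\otimes U^N)\alpha \mid \alpha\in\mathscr A,\ U^n\colon\mathbb F^r\to\mathscr H_n\text{ isometric}\},$$
where $\mathscr A\subseteq(\mathbb F^r)^{\otimes N}$ is closed and nonempty. We put $d(f)=\inf_{g\in\Sigma}\|f-g\|$ for $f\in X$.

**Lemma 2.3** *If $J\colon\mathscr H_n\to\mathscr H_n$ is an isometry, then $d(J_{[n]}f)=d(f)$.*

*Proof* This is clear for unitary $J$. Every isometry is a strong limit of unitaries $J_m$. Then $(J_m)_{[n]}f\to J_{[n]}f$ for algebraic $f$, and by density for all $f\in X$. Since $d$ is continuous, the claim follows. □

### 2.2 A sufficient condition for well-posedness

Consider the condition
$$\|P_{[n]}x\|^2+\|(I-P)_{[n]}x\|^2\le\|x\|^2 \tag{2.1}$$
for all $x$, all $n$ and all orthogonal projections $P$ on $\mathscr H_n$. It is analogous to the monotonicity of entanglement under local measurements [13].

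**Lemma 2.4** *The nuclear norm and the Schatten norms with $p\le2$ satisfy* (2.1).

*Proof* Elementary tensors satisfy (2.1) with equality, and the square root of the left side is subadditive in $x$. This settles the nuclear norm.

On a matricization $A$, the map $P_{[n]}$ is a left or right multiplication by an orthogonal projection. Let $A=A_1+A_2$ be the resulting splitting, say by left multiplication, and let $p'\ge2$ be the dual exponent. Choose $Y_i$ with range in that of $A_i$ such that $\|Y_i\|_{p'}=\|A_i\|_p$ and $\langle A_i,Y_i\rangle=\|A_i\|_p^2$. Put $S=\|A_1\|_p^2+\|A_2\|_p^2$. Then
$$\|Y_1+Y_2\|_{p'}^2=\|Y_1^*Y_1+Y_2^*Y_2\|_{p'/2}\le S,$$
and hence $S=\langle A,Y_1+Y_2\rangle\le\|A\|_p\sqrt S$. □

**Theorem 2.5** *If an invariant norm satisfies* (2.1)*, then every $f\in X$ has a best approximation in every format.*

*Proof* The cores of a minimizing sequence are bounded, so we may replace them by a fixed limit point $\alpha\in\mathscr A$. Following [12], we relax the isometries to contractions $C^n\colon\mathbb F^r\to\mathscr H_n$. We extend the error to contractions by dilation. Choose isometries $J^n\colon\mathscr H_n\to\mathscr H_n$ and $U^n\colon\mathbb F^r\to\mathscr H_n$ with $(J^n)^*U^n=C^n$, and set
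$$E(C^1,\dots,C^N)=\|(J^1\otimes\cdots\otimes J^N)f-(U^1\otimes\cdots\otimes U^N)\alpha\|.$$
After identifying $\mathscr H_n\oplus\mathbb F^r$ with $\mathscr H_n$, one choice is
$$Jx=(x,0),\qquad U\xi=(C\xi,(I-C^*C)^{1/2}\xi). \tag{2.2}$$
For two choices, the map $Jx+U\xi\mapsto J'x+U'\xi$ is isometric. It and its inverse extend to contractions, so $E$ is well defined. For isometric $C^n$ it is the approximation error.

The function $E$ is weakly sequentially continuous. Since it is $1$-Lipschitz in $f$, it suffices to show this for $f\in V_1\otimes\cdots\otimes V_N$ with finite-dimensional $V_n$. The preceding argument, with $x\in V_n$, allows us to replace $C^n$ by $P_{V_n}C^n$. This turns weak convergence into norm convergence, and (2.2) is norm continuous.

Moreover, $E^2$ is concave in each variable. Let $C=tC_1+(1-t)C_2$ with $0\le t\le1$, let $(J_i,U_i)$ be dilations of $C_i$, and let $S_1,S_2$ be isometries of $\mathscr H_n$ whose ranges are orthogonal complements. Then
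$$J=\sqrt t\,S_1J_1+\sqrt{1-t}\,S_2J_2,\qquad U=\sqrt t\,S_1U_1+\sqrt{1-t}\,S_2U_2$$
is a dilation of $C$. Condition (2.1) with $P=S_1S_1^*$ gives $E(C)^2\ge tE(C_1)^2+(1-t)E(C_2)^2$.

We conclude with the argument of [12, Lemma 2.8 and Theorem 2.12]. By weak compactness, $E$ has a minimizer. Write its first component as $C^1=U|C^1|$ with $U$ isometric. It is the midpoint of the contractions $U$ and $U(2|C^1|-I)$, so by concavity it may be replaced by $U$. The other components are treated in turn. □

*Remark 2.6* Formats are closed in every invariant norm. Indeed, a Cauchy sequence in $\Sigma$ is Cauchy in $\|\cdot\|_2$. Its limit in that norm lies in $\Sigma$ by Theorem 2.5, and is then also its limit in $X$.

### 2.3 A necessary condition for best approximations in weak norms

Let $\gamma$ be an elementary unit tensor in the directions $3,\dots,N$.

**Definition 2.7** An invariant norm is *weak* if the infimum of $\|A\otimes\gamma\|/\|A\|_2$ over all nonzero $A\in\mathscr H_1\otimes\mathscr H_2$ of finite rank is zero.

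This does not depend on $\gamma$, and any other pair of directions can be brought to the front by renumbering. Identity matrices of growing size show that the spectral norm and the norms $\|\cdot\|_{p,2}$ with $p>2$ are weak.

Fix a format $\Sigma$, finite-dimensional subspaces $V_1\subset\mathscr H_1$ and $V_2\subset\mathscr H_2$, and an algebraic tensor $f_0\in V_1\otimes V_2\otimes\mathscr H_3\otimes\cdots\otimes\mathscr H_N$. Let $(z_i)$ and $(y_i)$ be orthonormal bases of $V_1^\perp$ and $V_2^\perp$. We will add to $f_0$ a tail
$$h(\sigma)=\sum_{i\ge1}\sigma_i\,z_i\otimes y_i\otimes\gamma .$$
The tail has to use every $z_i$, but shrinking it should hardly reduce the distance to $\Sigma$. We select it by a penalization in the spirit of Ekeland's principle [3].

**Lemma 2.8** *Let the norm be weak and $\eta>0$. There are $\sigma_i>0$ such that $h(\sigma)$ converges in $X$, $\|h(\sigma)\|\le\eta$, and*
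$$d(f_0+h(\sigma'))\ge d(f_0+h(\sigma))-\eta\sum_i(\sigma_i^2-\sigma_i'^2)\quad\text{whenever }0\le\sigma'_i\le\sigma_i\text{ for all }i. \tag{2.3}$$

*Proof* Choose matrices $A_k$ of finite rank with $\|A_k\|_2=1$ and $\|A_k\otimes\gamma\|\le2^{-k}\eta$ for $k\ge1$. Let $\rho$ be the concatenation of their lists of singular values. Then $h(\rho)$ converges, $\|h(\rho)\|\le\eta$, and $\sum\rho_i^2=\infty$.

The set $\prod_i[0,\rho_i]$ is compact. For $\sigma$ in this set, every section of the series $h(\sigma)$ is the image of the same section of $h(\rho)$ under a diagonal contraction. Thus $h(\sigma)$ converges uniformly, is continuous in $\sigma$, and has norm at most $\eta$. The function
$$\Phi(\sigma)=d(f_0+h(\sigma))+\eta\sum_i(\rho_i^2-\sigma_i^2)\in[0,\infty]$$
is lower semicontinuous and finite at $\rho$. Let $\sigma$ be a minimizer. It satisfies (2.3). Since $\Phi(\sigma)<\infty$ and $\sum\rho_i^2=\infty$, it has infinitely many nonzero entries, say at $i_1<i_2<\cdots$.

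Now delete the zero entries. This preserves all assertions, by Lemma 2.3 applied to the isometries that fix $V_1,V_2$ and map $z_k\mapsto z_{i_k}$, $y_k\mapsto y_{i_k}$. □

We call $\tau\in X$ *tangent* to $\Sigma$ at $g$ if $d(g+s\tau)=o(s)$ as $s\to0$.

**Theorem 2.9** *Let $f=f_0+h(\sigma)$ with $\sigma$ and $\eta$ as in Lemma 2.8, and suppose that $g\in\Sigma$ is a best approximation of $f$. Let $\mathscr T$ be a real linear space of tangent vectors at $g$ which contains $B_{[2]}g$ for every $B$ of finite rank. Then*
$$\|f-g-\tau-z\otimes\beta\otimes\gamma\|\ge\tfrac12d(f)-\eta|z|^2 \tag{2.4}$$
*for all $\tau\in\mathscr T$, all $z\in V_1^\perp$ and all unit vectors $\beta\in\mathscr H_2$.*

*Proof* By density we may assume $z\in\operatorname{span}\{z_1,\dots,z_m\}$. Since all $\sigma_i$ are positive, there is $y\in\operatorname{span}\{y_1,\dots,y_m\}$ with $z=\sum_i\sigma_i\langle y_i,y\rangle z_i$. Then
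$$(\beta y^*)_{[2]}f=z\otimes\beta\otimes\gamma. \tag{2.5}$$

For small $s>0$, the contraction $I-\frac s2yy^*$ in direction $2$ fixes $f_0$ and changes only the leading $m\times m$ block of the tail. The new singular values of this block can be ordered so that $\sigma_i'\le\sigma_i$, and
$$\sum_{i\le m}(\sigma_i^2-\sigma_i'^2)=\sum_{i\le m}\sigma_i^2\big(1-|(I-\tfrac s2yy^*)y_i|^2\big)\le s|z|^2 .$$
We diagonalize the block by unitaries and obtain from (2.3) that
$$d\big((I-\tfrac s2yy^*)_{[2]}f\big)\ge d(f)-s\eta|z|^2. \tag{2.6}$$

The operator $B=\beta y^*-\frac12yy^*-\frac12\beta\beta^*$ satisfies $\operatorname{Re}\langle B\xi,\xi\rangle=-\frac12|\langle\xi,\beta-y\rangle|^2\le0$. Hence $e^{sB}$ is a contraction for $s\ge0$. Put
$$x_s=f-g-s(\tau+z\otimes\beta\otimes\gamma),\qquad \tau'=\tau+(\beta y^*-\tfrac12yy^*)_{[2]}g\in\mathscr T .$$
By (2.5), the term $z\otimes\beta\otimes\gamma$ cancels to first order in
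$$(e^{sB})_{[2]}x_s=(I-\tfrac s2yy^*)_{[2]}f-(g+s\tau')-\tfrac s2(\beta\beta^*)_{[2]}(f-g)+O(s^2).$$
Using (2.6), the tangency of $\tau'$ and $\|f-g\|=d(f)$, we find
$$\|x_s\|\ge d(f)-s\eta|z|^2-\tfrac s2d(f)-o(s).$$
On the other hand, $\|x_s\|\le(1-s)d(f)+s\|x_1\|$ by convexity. Comparing the two bounds as $s\to0$ gives (2.4). □

*Remark 2.10* Suppose that the norm is the spectral norm or $\|\cdot\|_{p,2}$ with $p>2$, and that $d(f_0)>\eta$. Then $\sigma$ in Lemma 2.8 can be taken summable. To see this, minimize $\Phi$ for any positive $\rho$ with $\sum\rho_i\le\eta$, and assume that the minimizer has an entry $\sigma_i=0$. By Lemma 2.3, the distance $D=d(f_0+h(\sigma))>0$ is approached by tensors whose first and second factors are orthogonal to $z_i$ and $y_i$. Raising $\sigma_i$ to $t$ therefore raises the distance to at most $(D^p+t^p)^{1/p}$. For the spectral norm and for $p=\infty$ the bound is $\max(D,t)$. In each case this is $D+o(t^2)$, while the penalty drops by $\eta t^2$. This contradicts minimality, so all $\sigma_i$ are positive.

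## 3 Application to approximations of low orthogonal rank

### 3.1 The orthogonal formats

Two elementary tensors are *orthogonal* if their inner product vanishes. They are *strongly orthogonal* if, in addition, their factors are orthogonal or parallel in each direction. They are *completely orthogonal* if their factors are orthogonal in each direction [6,12]. We write
$$\Sigma_r^{c}\subseteq\Sigma_r^{s}\subseteq\Sigma_r^{\perp}$$
for the sets of sums of at most $r$ pairwise completely orthogonal, strongly orthogonal and orthogonal elementary tensors.

These sets are formats. The corresponding sets of cores are closed, because the terms of an orthogonal sum are bounded by its Hilbert norm, and orthogonality and parallelism of unit vectors pass to limits. Lemma 2.4 and Theorem 2.5 give the positive part of our results.

**Corollary 3.1** *In the nuclear norm and in the Schatten norms with $p\le2$, every $f\in X$ has best approximations in $\Sigma_r^c$, $\Sigma_r^s$ and $\Sigma_r^\perp$ for every $r$.*

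### 3.2 Example: complete orthogonality in the spectral norm

We first show in a simple case how existence can fail. Let $N=3$ and $r\ge2$. Take an orthonormal basis $(z_i)_{i\ge0}$ of $\mathscr H_1$ and orthonormal systems $(y_{ij})$ in $\mathscr H_2$ and $(\gamma_j)$ in $\mathscr H_3$. Put
$$f=\sum_{i\ge0}\sum_{j=1}^r2^{-i}\,z_i\otimes y_{ij}\otimes\gamma_j. \tag{3.1}$$
For a unit vector $u$, the matrix $f(u)$ has $r$ singular values equal to $\nu(u)=(\sum_i4^{-i}|\langle z_i,u\rangle|^2)^{1/2}$.

Any $g\in\Sigma_r^c$ has the form $\sum_{k=1}^ru_k\otimes M_k$ with orthonormal $u_k$ and $\operatorname{rank}M_k\le1$. Some $k$ satisfies $|\langle z_0,u_k\rangle|^2\le1/r$. Let $u$ be the normalized component of $z_0$ orthogonal to $u_k$. Then $|\langle z_0,u\rangle|^2\ge1-1/r$ and $\operatorname{rank}g(u)<r$. In the spectral norm this gives
$$\|f-g\|\ge\nu(u)>\sqrt{1-1/r}.$$
The last inequality is strict because $u$ either equals $z_0$ or has a component along another $z_i$.

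Conversely, choose orthonormal $u_k\in\operatorname{span}\{z_0,z_{m+1},\dots,z_{m+r-1}\}$ with $\langle z_0,u_k\rangle=r^{-1/2}$. Let $g=r^{-1/2}\sum_ku_k\otimes y_{0k}\otimes\gamma_k$. Delete from $f$ the terms with $m<i<m+r$, whose sum tends to zero as $m\to\infty$. The contraction of the remaining error with any unit vector of $\mathscr H_3$ has two diagonal blocks. One has Hilbert–Schmidt norm at most $\sqrt{1-1/r}$, and the other has operator norm at most $1/2$. We have proved the following.

**Proposition 3.2** *For $N=3$ and $r\ge2$, the tensor* (3.1) *has distance $\sqrt{1-1/r}$ from $\Sigma_r^c$ in the spectral norm, and this distance is not attained.*

### 3.3 A rigid family of rank-one matrices

In $\Sigma_r^\perp$, each pair of terms may be orthogonal in a different direction. To apply Theorem 2.9 we need a tensor near which all orthogonality must come from the first direction.

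Fix $r\ge80$. Let $\zeta\in\mathbb R^r$ be the unit vector with $\zeta_k=80^{-1/2}$ for $k\le80$ and $\zeta_k=0$ otherwise. Put $\mathscr K=\mathscr H_3\otimes\cdots\otimes\mathscr H_N$, and regard elements of $\mathscr H_2\otimes\mathscr K$ as matrices.

**Lemma 3.3** *There are $b_1,\dots,b_r\in\mathscr H_2$ and elementary tensors $c_1,\dots,c_r\in\mathscr K$ such that the matrices $M_k=b_k\otimes c_k$ and their span $L$ have the following properties.*

(a) *$\sum_k\lambda_kM_k=0$ if and only if $\lambda\in\mathbb F\zeta$.*

(b) *Any four of the $b_k$ are linearly independent, and so are any four of the $c_k$.*

(c) *An element of $L$ of rank $\ell\le2$ is a combination of $\ell$ of the $M_k$.*

(d) *$\langle M_k,M_l\rangle\ne0$ for all $k,l$.*

*The $b_k$ span a space of dimension $r-40$, and $c_1,\dots,c_{80}$ span a space of dimension $40$.*

*Proof* Consider the incidence graph of the points and totally isotropic lines of the three-dimensional symplectic projective space over the field with three elements. This is the incidence graph of the generalized quadrangle $W(3)$ [9]. It is connected, bipartite and $4$-regular, and it has $40+40$ vertices and girth $8$. It is edge-transitive by Witt's theorem. The vertex connectivity of a connected edge-transitive graph equals its minimum degree [14]. So our graph stays connected when any two vertices are removed.

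Number the vertices $1,\dots,80$, and let $A$ be the $40\times40$ incidence matrix. For a point $i$, let $b_i$ be the $i$th coordinate vector and $c_i$ the $i$th row of $A$. For a line $j$, let $-b_j$ be the $j$th column of $A$ and $c_j$ the $j$th coordinate vector. For each $k>80$, let $b_k$ and $c_k$ be new coordinate vectors. Then
$$\sum_k\lambda_kM_k=\big[A_{ij}(\lambda_i-\lambda_j)\big]_{ij}\oplus\operatorname{diag}(\lambda_{81},\dots,\lambda_r).$$
Property (a) follows from connectedness.

A column of $A$ has four nonzero entries, and it shares at most one position with any other $b_k$. Its coefficient in a relation among four of the $b_k$ must therefore vanish. The remaining vectors are distinct coordinate vectors. The same argument applies to the $c_k$, which proves (b).

For (c), suppose that the first block has rank $\ell'\le2$. Then the edges with $\lambda_i\ne\lambda_j$ contain no matching of size $\ell'+1$. Indeed, the minor on the vertices of such a matching would have exactly one nonzero term, since a second one would produce a cycle of length at most $6$. By König's theorem these edges are covered by at most $\ell'$ vertices. The rest of the graph is connected, so $\lambda$ is constant on it. After subtracting a multiple of $\zeta$, at most $\ell'$ of $\lambda_1,\dots,\lambda_{80}$ are nonzero. The second block contributes $\ell-\ell'$ nonzero coefficients. This proves (c).

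Choose a vector $a$ orthogonal to none of the $b_k$, and apply $I+taa^*$ to them with $t$ large. This makes all $\langle b_k,b_l\rangle$ nonzero and preserves (a)–(c). Doing the same for the $c_k$ gives (d). Finally, embed the vectors isometrically into $\mathscr H_2$ and $\mathscr H_3$, and append fixed unit vectors in the directions $4,\dots,N$. □

### 3.4 Orthogonal decompositions near the base tensor

Let $e_1,\dots,e_r\in\mathscr H_1$ be orthonormal, and put $v_k=e_k-\zeta_k\sum_l\zeta_le_l$. Then
$$\langle v_k,v_l\rangle=\delta_{kl}-\zeta_k\zeta_l,\qquad\sum_k\zeta_kv_k=0 .$$
Let $V_1=\operatorname{span}\{v_k\}$ and $V_2=\operatorname{span}\{b_k\}$. Our base tensor is
$$g_*=\sum_{k=1}^re_k\otimes M_k=\sum_{k=1}^rv_k\otimes M_k\in\Sigma_r^\perp .$$
For every unit vector $z\perp V_1$, the vectors $v_k+\zeta_kz$ are orthonormal and
$$g_*=\sum_{k=1}^r(v_k+\zeta_kz)\otimes M_k. \tag{3.2}$$
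These decompositions use one more dimension than $g_*$ itself. The effect is related to that of separable quantum states which need more product terms than their rank [2].

In this subsection, constants in $O(\cdot)$ depend only on $r$, $N$ and the $M_k$.

**Lemma 3.4** *Let $y\in\mathscr H_1$ and $a_k=v_k+\zeta_ky$. If $|\langle a_k,a_l\rangle|\le\delta$ for all $k\ne l$, with $\delta\ge0$ small, then $y=z+O(\delta)$ for a unit vector $z\perp V_1$.*

*Proof* For $l\le80$ and $k\ne l$ we have
$$\langle a_k,a_l\rangle=\zeta_l\big(\langle v_k,y\rangle-\zeta_k\kappa_l\big),\qquad\kappa_l=1-|y|^2-\langle y,v_l\rangle/\zeta_l .$$
Taking $k=3$ and $l=1,2$ gives $\kappa_2=\kappa_1+O(\delta)$. Hence $\langle v_k,y\rangle=\zeta_k\kappa_1+O(\delta)$ for all $k$. Multiplying by $\zeta_k$ and summing yields $\kappa_1=O(\delta)$. Thus $\langle v_k,y\rangle=O(\delta)$ for all $k$, and $|y|^2=1+O(\delta)$. □

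**Lemma 3.5** *Up to order, every orthogonal decomposition of $g_*$ with at most $r$ terms has the form* (3.2).

*Proof* Let $g_*=\sum_{j=1}^qu_j\otimes R_j$ be such a decomposition with nonzero terms. The contractions $g_*(u)$ fill $L$, so $L\subseteq\operatorname{span}\{R_j\}$.

Suppose first that all $R_j$ lie in $L$. By (c), each is a multiple of some $M_k$. Collecting terms gives $g_*=\sum_ka_k\otimes M_k$. The $a_k$ are pairwise orthogonal by (d), and have the form $v_k+\zeta_ky$ by (a). By Lemma 3.4, $y$ is a unit vector orthogonal to $V_1$. So no $a_k$ vanishes, each $M_k$ occurs exactly once, and we have (3.2).

It remains to exclude that $S=\{j\mid R_j\notin L\}$ is nonempty. Assume $1\in S$. Since $\dim L=r-1$, we have $q=r$, the $R_j$ are independent, and $L$ is a hyperplane in their span. Rescale the factors so that $R_j-R_1\in L$ for $j\in S$. From $g_*\in\mathscr H_1\otimes L$ we get $\sum_{j\in S}u_j=0$. Therefore
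$$g_*=\sum_{j=2}^ru_j\otimes D_j,\qquad D_j=\begin{cases}R_j-R_1,&j\in S,\\ R_j,&j\notin S,\end{cases} \tag{3.3}$$
with independent $D_j\in L$.

Write $R_1=b\otimes c$. By (b), the vector $b$ has at most one representation by at most two of the $b_k$, and likewise for $c$. Let $T$ be the set of indices occurring in these representations, so that $|T|\le4$. We claim that each $D_j$ with $j\in S$, $j\ne1$, is a combination of the $M_k$ with $k\in T$. By (c) there are two cases.

- If $D_j=\lambda M_k$ has rank one, then $R_1+\lambda M_k=R_j$ has rank one. So $b\parallel b_k$ or $c\parallel c_k$, and $k\in T$.
- If $D_j=\lambda M_k+\mu M_l$ has rank two, then its column and row spaces give $b\in\operatorname{span}\{b_k,b_l\}$ and $c\in\operatorname{span}\{c_k,c_l\}$. If $k\notin T$, then $R_1$ is a multiple of $M_l$, contrary to $R_1\notin L$. So $k\in T$, and likewise $l\in T$.

Now expand (3.3) as $g_*=\sum_ka_k\otimes M_k$. For $k\notin T$, the tensor $a_k\otimes M_k$ is zero or a term of the given decomposition. If none of these tensors is zero, they account for $r-|T|$ terms of (3.3). The $a_k$ with $k\in T$ then lie in the span of the remaining $|T|-1$ vectors $u_j$. In either case there is a nontrivial relation $\sum_{k\in T'}s_ka_k=0$, where $T'$ is a singleton or equals $T$.

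By (a), $a_k=e_k+\zeta_ky$ for some $y$. The relation shows that $y$ is a nonzero vector in $\operatorname{span}\{e_k\mid k\in T'\}$. Choose distinct $l,m\le80$ outside $T\cup T'$. Then $\langle a_l,a_m\rangle=|y|^2/80\ne0$. By (d), $a_l\otimes M_l$ and $a_m\otimes M_m$ are two terms of the decomposition that are not orthogonal, a contradiction. □

**Lemma 3.6** *Let $g\in\Sigma_r^\perp$, and let $\delta=\|g-g_*\|_2$ be sufficiently small. Then $g=\sum_{k=1}^ru_k\otimes M_k'$ with orthonormal $u_k$ and elementary $M_k'$, and there is a unit vector $z\perp V_1$ with*
$$u_k=v_k+\zeta_kz+O(\delta),\qquad M_k'=M_k+O(\delta).$$

*Proof* After applying unitaries that fix all factors of the $v_k\otimes M_k$, we may assume that the factors of $g$ lie in fixed finite-dimensional spaces. The terms of $g$ are bounded. By compactness and Lemma 3.5, they can be numbered and written as $u_k\otimes M_k'$ with $|u_k|=1$ and $M_k'=M_k+o(1)$ as $\delta\to0$. By (d), the $u_k$ are then orthonormal. Hence $M_k'=g(u_k)$ is within $\delta$ of $g_*(u_k)\in L$.

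Write $M_k'=\lambda_k(b_k+\xi)\otimes(c_k+\omega)$ with $\xi\perp b_k$ and $\omega\perp c_k$. Here $\xi,\omega\to0$ and $\lambda_k\to1$. We claim that the linear map
$$(\xi,\omega)\mapsto\xi\otimes c_k+b_k\otimes\omega \pmod L$$
is injective. A matrix of this form in $L$ is a combination of at most two $M_l$, by (c). Its projection onto $b_k^\perp\otimes c_k^\perp$ vanishes, so by (b) it is a multiple of $M_k$. Being orthogonal to $M_k$, it is zero, and so are $\xi$ and $\omega$. It follows that $|\xi|+|\omega|=O(\delta+|\xi||\omega|)$, and thus $M_k'=\lambda_kM_k+O(\delta)$.

Now $\sum_k(\lambda_ku_k-v_k)\otimes M_k=O(\delta)$. By (a), $\lambda_ku_k=v_k+\zeta_ky+O(\delta)$ for some $y$. Lemma 3.4 gives $y=z+O(\delta)$, and hence $|\lambda_k|=1+O(\delta)$. Moving the phase of $\lambda_k$ from $M_k'$ to $u_k$ finishes the proof. □

### 3.5 Ill-posedness of the orthogonal approximation

Let the norm be weak and $\Sigma=\Sigma_r^\perp$. We now construct a target near $g_*$ that has no best approximation.

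Let $\pi$ be the orthogonal projection of $\mathscr H_2\otimes\mathscr K$ onto $b_1^\perp\otimes c_1^\perp$. The matrices $\pi(\beta\otimes c_j)$ with $\beta\in V_2$ and $j\le80$ span a space of dimension $39(r-41)>\dim L$. So there are a unit vector $\beta\in V_2$ and an index $2\le j\le80$ such that
$$\pi(\beta\otimes\gamma)\notin\pi L,\qquad\text{where }\gamma=c_j/\|c_j\|_2. \tag{3.4}$$
For small $\varepsilon>0$ put
$$f_0=g_*+\varepsilon\,v_j\otimes\beta\otimes\gamma .$$
All constants below are independent of $\varepsilon$.

We first show that
$$c\,\varepsilon\le d(f_0)\le\varepsilon \tag{3.5}$$
for some $c>0$. The upper bound is given by $g_*$. Let $g\in\Sigma$ satisfy $\|f_0-g\|\le3\varepsilon$. Then Lemma 3.6 applies with $\delta=O(\varepsilon)$, and
$$(f_0-g)(u_1)=g_*(u_1)+\varepsilon\langle v_j,u_1\rangle\,\beta\otimes\gamma-M_1'.$$
Here $g_*(u_1)\in L$ and $\langle v_j,u_1\rangle=-1/80+O(\varepsilon)$. Moreover $\pi M_1'=O(\varepsilon^2)$, since $M_1'=M_1+O(\varepsilon)$ has rank one. Applying $\pi$ gives
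$$\|f_0-g\|_2\ge\frac{\varepsilon}{80}\operatorname{dist}\big(\pi(\beta\otimes\gamma),\pi L\big)-O(\varepsilon^2).$$
Since $f_0-g$ has bounded Tucker rank, (3.4) now implies (3.5).

Let $f=f_0+h(\sigma)$ be given by Lemma 2.8 with $\eta=\varepsilon^2$, and assume that $f$ has a best approximation $g$. Then $\|f_0-g\|\le\varepsilon+2\varepsilon^2\le3\varepsilon$. Let $u_k$, $M_k'$ and $z$ be as in Lemma 3.6. Let $\mathscr T$ be the real linear space of all tensors
$$\sum_k\big(\dot u_k\otimes M_k'+u_k\otimes\dot M_k\big),\qquad\langle\dot u_k,u_l\rangle+\langle u_k,\dot u_l\rangle=0\ \text{ for all }k,l,$$
where $\dot M_k$ is a sum of tensors obtained from $M_k'$ by replacing one factor. This is the range of the derivative of the map $(u_k,M_k')_k\mapsto\sum_ku_k\otimes M_k'$, defined on the product of the Stiefel manifold with $r$ copies of the manifold of nonzero elementary tensors. The map takes values in $\Sigma$, so $\mathscr T$ consists of tangent vectors. It contains every $B_{[2]}g$.

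By (3.2), the same map sends $(v_k+\zeta_kz,M_k)_k$ to $g_*$. This point has distance $O(\varepsilon)$ from $(u_k,M_k')_k$. Up to unitaries, both points lie in a fixed compact part of a finite-dimensional manifold. Taylor's formula therefore gives
$$g_*-g\in\mathscr T+O(\varepsilon^2).$$
Next write $M_j'=b'\otimes\gamma'$ with $\gamma'=\gamma+O(\varepsilon)$. Then $u_j\otimes\beta\otimes\gamma'\in\mathscr T$, so
$$(v_j+\zeta_jz)\otimes\beta\otimes\gamma\in\mathscr T+O(\varepsilon).$$
Together with $\|h(\sigma)\|\le\varepsilon^2$, these two relations yield
$$f-g+\varepsilon\zeta_j\,z\otimes\beta\otimes\gamma\in\mathscr T+O(\varepsilon^2).$$
Theorem 2.9, applied to the vector $-\varepsilon\zeta_jz$, gives $d(f)=O(\varepsilon^2)$. But $d(f)\ge c\varepsilon-\varepsilon^2$ by (3.5). For small $\varepsilon$ this is a contradiction.

Since $d(f_0)>\eta$ for small $\varepsilon$, Remark 2.10 also applies. We have proved our main result.

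**Theorem 3.7 (Orthogonal Approximation in Weak Norms)** *Let $N\ge3$ and $r\ge80$, and let $X$ be the completed tensor product of $N$ separable infinite-dimensional real or complex Hilbert spaces in a weak invariant norm. Then some $f\in X$ has no best approximation in $\Sigma_r^\perp$. For the spectral norm and the Schatten norms with $p>2$, one can take $f$ to be an absolutely convergent series of elementary tensors.*

In particular, suppose that $\|x\|$ is a unitarily invariant matrix norm of the matricization separating one direction from the others. If best approximations in $\Sigma_{80}^\perp$ always exist, then $\|x\|\ge c\|x\|_2$ for some $c>0$ and all algebraic $x$. Up to equivalence, the Hilbert norm is the weakest norm of this kind for which the problem is well-posed.

### 3.6 Strong and complete orthogonality in Schatten norms

In $\Sigma_r^s$ and $\Sigma_r^c$ the second factors cannot move freely, so we replace Theorem 2.9 by an explicit example. Consider the norm $\|\cdot\|_{p,2}$ with $2<p\le\infty$, and let $r\ge2$. For $\Sigma_r^s$ we assume in addition that
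$$(1-1/r)(1-r^{2/p-1})>1/2, \tag{3.6}$$
which holds for all large $r$.

Put $a=1-1/r$ and $\theta=a/r$. For orthonormal $e_1,\dots,e_r\in\mathscr H_1$, now let $v_j=e_j-\frac1r\sum_le_l$, and let $P$ be the projection onto $V_1=\operatorname{span}\{v_j\}$. Then $|v_j|^2=a$ and $\sum_j|\langle u,v_j\rangle|^2=|Pu|^2$. Let $(z_i)_{i\ge1}$ and $(y_{ij})_{i\ge0,\,1\le j\le r}$ be orthonormal bases of $V_1^\perp$ and $\mathscr H_2$. Let $\gamma_1,\dots,\gamma_r\in\mathscr K$ be completely orthogonal elementary unit tensors. For small $\varepsilon>0$ put
$$f=\sum_{j=1}^rv_j\otimes y_{0j}\otimes\gamma_j+\varepsilon\sum_{i\ge1}\sum_{j=1}^r2^{-i}z_i\otimes y_{ij}\otimes\gamma_j. \tag{3.7}$$
Its matricization is $F=[F_0,F_1]$, where $F_0$ has the columns $v_j\otimes\gamma_j$ and $F_1$ has the columns $\varepsilon2^{-i}z_i\otimes\gamma_j$. Thus $F_0^*F_0=aI$ and $F_0^*F_1=0$. Define
$$D=\big(r\theta^{p/2}+\|F_1\|_p^p\big)^{1/p},\qquad\text{with }D=\sqrt\theta\text{ for }p=\infty .$$

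The vectors $u_j=v_j+r^{-1/2}z_m$ are orthonormal and satisfy $|v_j-au_j|^2=\theta$. Let $g_m=a\sum_ju_j\otimes y_{0j}\otimes\gamma_j\in\Sigma_r^c$. After the terms with $i=m$ are deleted, $f-g_m$ has orthogonal columns. Hence $\|f-g_m\|\to D$ as $m\to\infty$. It remains to show that no $g$ in the format satisfies $\|f-g\|\le D$.

Assume that $g=\sum_ku_k\otimes b_k\otimes c_k$ does, where $u_k\in\mathscr H_1$ and $c_k\in\mathscr K$ have norm one. Let $\Pi$ be the projection onto $R=\operatorname{span}\{u_k\otimes c_k\}$. Then $\|(I-\Pi)F\|_p\le D$, and so $F_0^*\Pi F_0\succeq\kappa I$ with $\kappa=a-D^2$. As $\varepsilon\to0$, we have $\kappa\to a(1-r^{2/p-1})>0$. For small $\varepsilon$ it follows that $\dim R=r$ and
$$|F_0^*\xi|^2\ge\kappa|\xi|^2\qquad\text{for all }\xi\in R. \tag{3.8}$$

We claim that the $u_k$ are orthonormal. This needs proof only for $\Sigma_r^s$, where $\kappa>1/2$ for small $\varepsilon$ by (3.6). Suppose $u_k\parallel u_l$ with $k\ne l$. Since $\dim R=r$, the tensors $c_k,c_l$ are not parallel, so they are orthogonal. Hence
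$$|F_0^*(u_k\otimes c_k)|^2+|F_0^*(u_k\otimes c_l)|^2\le\sum_j|\langle u_k,v_j\rangle|^2\le1,$$
which contradicts (3.8).

Orthonormality has two consequences. First,
$$\|\Pi F_0\|_2^2=\sum_{k,j}|\langle u_k,v_j\rangle|^2|\langle c_k,\gamma_j\rangle|^2\le a\sum_k|Pu_k|^2\le a(r-1),$$
so that $\|(I-\Pi)F_0\|_2^2\ge a=r\theta$. Second, some $u_k$ lies outside $V_1$. By (3.8), the corresponding $c_k$ is not orthogonal to all $\gamma_j$. Therefore $\Pi F_1\ne0$.

Let $\Pi'$ be the projection onto the range of $(I-\Pi)F_0$, and put $s=\|\Pi'F_1\|_2^2$. From $(\Pi+\Pi')F_0=F_0$ we get $F_0^*\Pi F_1=-F_0^*\Pi'F_1$. With (3.8) this gives
$$0<\kappa\|\Pi F_1\|_2^2\le as. \tag{3.9}$$
The matrix $\Pi'F$ has rank at most $r$ and satisfies $\|\Pi'F\|_2^2\ge r\theta+s$. For $p=\infty$ we obtain $D^2\ge\theta+s/r$, a contradiction.

For $p<\infty$ put $q=p/2>1$. Positive operators satisfy $\operatorname{tr}(A+B)^q\ge\operatorname{tr}A^q+\operatorname{tr}B^q$ [7]. Hence
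$$D^p\ge\|(I-\Pi)F\|_p^p\ge\|\Pi'F\|_p^p+\|(I-\Pi-\Pi')F_1\|_p^p .$$
By convexity, the first term on the right is at least $r(\theta+s/r)^q\ge r\theta^q+q\theta^{q-1}s$. The squared singular values of $(I-\Pi-\Pi')F_1$ lie termwise below those of $F_1$. By (3.9), the total deficit is at most $(1+a/\kappa)s$. Since $\|F_1\|_\infty\le\varepsilon$, the second term is at least $\|F_1\|_p^p-q\varepsilon^{p-2}(1+a/\kappa)s$. Altogether,
$$D^p\ge D^p+qs\big(\theta^{q-1}-\varepsilon^{p-2}(1+a/\kappa)\big),$$
which is false for small $\varepsilon$. All smallness conditions on $\varepsilon$ depend only on $p$ and $r$.

**Theorem 3.8 (Strong and Complete Orthogonal Approximation)** *Let $N\ge3$, $2<p\le\infty$ and $r\ge2$. For small $\varepsilon>0$, the tensor* (3.7) *has no best approximation in $\Sigma_r^c$ with respect to $\|\cdot\|_{p,2}$. If* (3.6) *holds, it has none in $\Sigma_r^s$ either.*

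Combining this with Corollary 3.1 and Theorem 3.7, and renumbering the directions, we obtain the exact range of exponents.

**Corollary 3.9 (The Schatten Threshold)** *Let $N\ge3$ and $1\le p\le\infty$, and let $X$ be the tensor product of $N$ separable infinite-dimensional Hilbert spaces, completed in $\|\cdot\|_{p,n}$. For each of the three kinds of orthogonality, best approximations of rank at most $r$ exist for all $f\in X$ and all $r$ if and only if $p\le2$.*

The bound $80$ in Theorem 3.7 comes from the graph, and we do not know the smallest possible value. We also do not know whether that theorem extends to $\Sigma_r^s$ and $\Sigma_r^c$ for all weak norms. Norms that violate (2.1) without being weak in any pair of directions are not covered by our results.
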